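\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\keep}{keep}

\title{A short proof of labeled compression for extremal classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremal classes are among the main families of concept classes for which
the sample compression conjecture is known to hold. Moran and Warmuth showed
that an extremal class of Vapnik-Chervonenkis (VC) dimension $d$ has a proper
labeled compression scheme of size $d$. Their analysis rests on the structure
theory of these classes. We prove the same theorem directly from the
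definitions, by one short induction. The induction shows that for each concept
$c$ of an arbitrary class there is a shattered set $D$ such that every cube of
the class with dimension set $D$ contains $c$. Extremality is used only once,
to say that such a cube exists.
\end{abstract}

\section{Introduction}

A learner can often discard most of its data and still explain all of it.
For instance, a threshold on the line that fits a labeled sample can be
recovered from a single example next to the point where the labels change.
Sample compression schemes \citep{LW86} make this idea precise. One map selects
a few examples from the sample, and a second map, which sees only those
examples, produces a hypothesis that fits the whole sample. The fewer examples
are needed, the better the hypothesis is guaranteed to generalize.

How few can suffice? The sample compression conjecture \citep{FW95,W03} says
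that $O(d)$ examples are enough for a class of VC dimension $d$. When the
conjecture holds for a special family, it is useful to know which features of
the family are responsible. This note addresses that question for extremal
classes, which are also called lopsided or ample \citep{L83,BR95,BCDK06}.

\subsection*{Previous work}

For arbitrary classes, \citet{MY16} obtained schemes of size exponential in
$d$, and a recent preprint of \citet{Cai26} lowers this to nearly quadratic.
Size $d$ was achieved for maximum classes by \citet{FW95}. Their proof is an
induction that passes from a class to its restriction or to its reduction, and
it uses the fact that both are again maximum.

\citet{MW16} extended the bound $d$ to all extremal classes. They compress a
sample to the dimension set of a maximal cube, and their analysis has four
stages. First, they quote that extremality is preserved by restrictions,
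reductions and intersections with cubes \citep{BR95,BCDK06}. Second, they deduce
that distances in the one-inclusion graph of an extremal class are Hamming
distances. Third, they apply this to reductions and find that a maximal cube is
the only cube with its dimension set. Finally, they apply this uniqueness to the
restriction of the class to the sample points.

Later papers contain concise treatments of these ingredients. \citet{Guan26}
gives short proofs of the first two stages, starting from the fact that a class
has at least as many shattered sets as concepts. \citet{CCMW22} read off the
third stage from the theorem of \citet{BCDK06} that reductions of extremal
classes are connected. The compression theorem is also a special case of a
result of \citet{CKP24} on complexes of oriented matroids, whose proof uses
oriented matroid theory and metric graph theory.

\subsection*{Our results}

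We give a new proof of the theorem of Moran and Warmuth: every extremal class
of VC dimension $d$ has a proper labeled compression scheme of size $d$, with no
side information. The proof consists of Lemma~\ref{lem:main} and the paragraph
that derives Theorem~\ref{thm:main} from it. It uses no earlier result. In
particular it needs no closure property of extremal classes, no counting, no
connectivity and no maximal cubes.

Two ideas are borrowed. The reconstruction map is that of \citet{MW16}. The
recursion in the compression map, which splits according to whether a label is
forced by the other labels, is the one used for maximum classes by \citet{FW95}.
(Iterated restrictions and reductions also underlie the order shattering of
\citet{ARS02}.) Our contribution is the statement proved by the induction. It
speaks about \emph{every} cube with a certain dimension set, without claiming
that there is one. In this form it is true for all concept classes, so no
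structure has to be maintained along the recursion.

\subsection*{Organization}

Section~\ref{sec:extremal} fixes the notation. Section~\ref{sec:labeled}
contains the scheme and the entire proof. Section~\ref{sec:maximal}, which is
not needed for the theorem, shows that the same proof covers every choice
allowed in the original scheme of Moran and Warmuth.

\section{Extremal classes}\label{sec:extremal}

\subsection{Preliminaries}

\paragraph{Concepts and samples.}
A \emph{concept} $c$ is a function from a finite, possibly empty set $\dom(c)$
to $\{0,1\}$. A \emph{class} $C$ is a set of concepts on a common domain
$\dom(C)$. For $S\subseteq\dom(C)$ we write $c|S$ for the restriction of $c$ to
$S$, and $C|S=\{c|S:c\in C\}$. The members of the classes $C|S$ are the
\emph{samples} of $C$.

\paragraph{Removing a point.}
For $x\in\dom(C)$, let $c-x$ and $C-x$ be the restrictions of $c$ and $C$ to
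$\dom(C)\setminus\{x\}$. Each concept of $C-x$ has one or two extensions in $C$.
Those with two extensions form the \emph{reduction} $C^x$.

\paragraph{Cubes.}
Let $D$ be a subset of the domain. A \emph{$D$-cube} is the set of all $2^{|D|}$
concepts that agree with some fixed concept outside $D$, and $D$ is called its
\emph{dimension set}. A cube \emph{of $C$} is a cube contained in $C$. By
definition, a $D$-cube $B$ has exactly one concept for each labeling of $D$, and
$B|S$ is a $(D\cap S)$-cube.

\paragraph{Shattering.}
The class $C$ \emph{shatters} $D$ if $C|D=\{0,1\}^D$. The largest size of a
shattered set is the \emph{VC dimension} $\VCdim(C)$.

\subsection{Definition of extremal classes}

As in \citet{MW16}, a class $C$ is \emph{extremal} if it contains a $D$-cube for
each set $D$ that it shatters. Equivalent definitions and many examples can be
found there and in \citet{BCDK06}.

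\section{A labeled compression scheme and its analysis}\label{sec:labeled}

A \emph{labeled compression scheme of size $k$} for a nonempty class $C$ is a
pair of maps $\kappa,\rho$. The compression map $\kappa$ sends each sample $s$
of $C$ to a restriction of $s$ to at most $k$ points. The reconstruction map
$\rho$ sends each sample on at most $k$ points to a concept on $\dom(C)$. The
requirement is that $\rho(\kappa(s))|\dom(s)=s$ for every sample $s$. The scheme
is \emph{proper} if $\rho$ takes its values in $C$.

Our compression map visits the sample points one at a time. It drops a point if
its label is forced by the remaining labels in the current class, and otherwise
it keeps the point and passes to the reduction. Formally, let $K$ be any class
on a linearly ordered domain, and let $c\in K$. If the domain is empty, set
$\keep(K,c)=\emptyset$. Otherwise let $x$ be its first point and set
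\[
\keep(K,c)=
\begin{cases}
\{x\}\cup\keep(K^x,\,c-x) & \text{if } c-x\in K^x,\\
\keep(K-x,\,c-x)          & \text{if } c-x\notin K^x.
\end{cases}
\]

\begin{algorithm}[H]
\caption{\label{algo}\bf (Compressing an extremal class $C$ in one pass)}
The compression map:
\begin{itemize}
\item Given a sample $s$, order $\dom(s)$ in any way and output $s|D$, where
$D=\keep(C|\dom(s),\,s)$.
\end{itemize}
The reconstruction map:
\begin{itemize}
\item Given a sample $s'$, take any $\dom(s')$-cube of $C$ and output the unique
concept of this cube that extends $s'$. If there is no such cube, output any
concept of $C$.
\end{itemize}
\end{algorithm}

The following lemma does not assume extremality.

\begin{lemma}\label{lem:main}
Let $K$ be any class, let $c\in K$, and let $D=\keep(K,c)$. Then $K$ shatters
$D$, and every $D$-cube of $K$ contains $c$.
\end{lemma}

\begin{proof}
We use induction on the size of the domain. If the domain is empty, then
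$K=\{c\}$ and $D=\emptyset$, and both claims hold. Otherwise let $x$ be its
first point.

Suppose that $c-x\in K^x$, so that $x\in D$. By induction $K^x$ shatters
$D\setminus\{x\}$. Both extensions of each concept of $K^x$ lie in $K$, so $K$
shatters $D$. If $B$ is a $D$-cube of $K$, then $B-x$ is a
$(D\setminus\{x\})$-cube of $K^x$, and by induction it contains $c-x$. Since
$x\in D$, the cube $B$ contains both extensions of $c-x$, and one of them
is $c$.

Suppose that $c-x\notin K^x$, so that $x\notin D$. By induction $K-x$ shatters
$D$, and hence so does $K$. If $B$ is a $D$-cube of $K$, then $B-x$ is a
$D$-cube of $K-x$, and by induction it contains $c-x$. Thus $B$ contains an
extension of $c-x$, and the only such extension in $K$ is $c$.
\end{proof}

\begin{theorem}[\citealp{MW16}]\label{thm:main}
Every nonempty extremal class $C$ has a proper labeled compression scheme of
size $\VCdim(C)$.
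\end{theorem}

\begin{proof}
We verify Algorithm~\ref{algo}. Let $s$ be a sample with domain $S$, and let
$D=\keep(C|S,s)$. By Lemma~\ref{lem:main}, $D$ is shattered by $C|S$ and
therefore by $C$. Hence $|D|\le\VCdim(C)$, and by extremality $C$ has a
$D$-cube. Let $B$ be the $D$-cube taken by the reconstruction map. Then $B|S$ is
a $D$-cube of $C|S$, so it contains $s$ by Lemma~\ref{lem:main}. That is, some
$h\in B\subseteq C$ satisfies $h|S=s$. This $h$ extends $s|D$, so it is the
concept that the reconstruction map outputs.
\end{proof}

\begin{example}{\bf (Two orders on one sample)}
We run the scheme on an example from \citet{MW16}. The class $C$ on
$x_1,\dots,x_6$ is the union of the cubes \texttt{**0*00}, \texttt{1***00},
\texttt{1101*0} and \texttt{01010*}, where the stars mark the dimension sets.
Let $s=\texttt{110}$ on $S=\{x_2,x_4,x_5\}$. Here
$C|S=\{\texttt{000},\texttt{100},\texttt{010},\texttt{110},\texttt{111}\}$.

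In the order $x_2,x_4,x_5$, we keep $x_2$ and pass to the class
$\{\texttt{00},\texttt{10}\}$, keep $x_4$ and pass to $\{\texttt{0}\}$, and
drop $x_5$. The three $\{x_2,x_4\}$-cubes of $C$ give the reconstructions
\texttt{010100}, \texttt{110100} and \texttt{111100}, all of which extend $s$.
In the order $x_5,x_2,x_4$, we keep $x_5$, pass to $\{\texttt{11}\}$, and drop
the other two points. The only $\{x_5\}$-cube of $C$ gives \texttt{110100}.
\end{example}

\section{Maximal cubes and the original scheme}\label{sec:maximal}

A cube of a class is \emph{maximal} if no larger cube of the class contains it.
The scheme of \citet{MW16} compresses $s$ to $s|D$, where $D$ is the dimension
set of an arbitrary maximal cube of $C|\dom(s)$ that contains $s$. Our proof of
Theorem~\ref{thm:main} allows the order to depend on the sample, because the
reconstruction map never refers to it. The next corollary therefore shows that
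the original scheme is correct for all choices of cubes, in both of its maps.

\begin{corollary}
Let $s$ be a sample of an extremal class $C$, with domain $S$. As the order on
$S$ varies, the sets $\keep(C|S,s)$ are exactly the dimension sets of the
maximal cubes of $C|S$ that contain $s$.
\end{corollary}

\begin{proof}
For any order, the proof of Theorem~\ref{thm:main} gives a cube $B'$ of $C|S$
that contains $s$ and has dimension set $D'=\keep(C|S,s)$. This cube is maximal,
since a larger cube would contain a $D'$-cube disjoint from $B'$, contrary to
Lemma~\ref{lem:main}.

Conversely, let $B$ be a maximal cube of $C|S$ that contains $s$, let $D$ be its
dimension set, and put the points of $D$ first in the order. Whenever a concept
$c$ lies in an $E$-cube of a class $K$ and $x\in E$, the concept $c-x$ lies in
an $(E\setminus\{x\})$-cube of $K^x$. Applying this to the points of $D$ in turn
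shows that all of them are kept, so $D\subseteq D'$. Both cubes contain $s$, so
$B\subseteq B'$, and the maximality of $B$ gives $D=D'$.
\end{proof}

\section{Discussion}

The proof separates the two tasks of a compression scheme. In every class, the
recursion selects a shattered set of sample points, and any cube with that
dimension set reconstructs the sample. The only role of extremality is to
supply the cube. Also, Lemma~\ref{lem:main} is applied only to the restriction
of the class to the sample points. The proof therefore works unchanged for
finite samples over an infinite domain, provided that each finite shattered set
is the dimension set of a cube of the class.

The retained labels are used to select a concept within the cube, so the
argument does not give an unlabeled scheme. Unlabeled schemes of size $d$ are
known for maximum classes \citep{CCMW22} and, by a recent preprint, for extremal
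classes with $d\le 3$ \citep{Guan26}. To our knowledge the question of
\citet{MW16}, whether they exist for all extremal classes, is still open.

\end{document}
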